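# A SHORT PROOF OF MARONNA'S EXISTENCE THEOREM FOR M-ESTIMATORS OF LOCATION AND SCATTER

Claude

*Autonomous unpublished manuscript*

Let $P$ be a distribution on $R^m$, and consider the equations $Eu_1(d)(x-t)=0$ and $Eu_2(d^2)(x-t)(x-t)'=V$, where $d^2=(x-t)'V^{-1}(x-t)$. Maronna (1976) proved that they have a solution $(t,V)$ when the weights satisfy certain continuity, boundedness and monotonicity conditions and $P$ does not put too much mass on a hyperplane. A shorter proof is given under the same hypotheses. It applies Brouwer's theorem to one explicit map, and does not solve either equation separately.

The same two lemmas yield his consistency theorem, in which the population solution is assumed unique. For existence and consistency, the condition on hyperplanes is then relaxed to the Kent–Tyler condition on affine subspaces.

*Key words and phrases.* M-estimators, scatter matrix, existence, fixed point, consistency.

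## 1. Introduction

The M-estimators of Maronna (1976), and the parameters which they estimate, are the solutions of

$$E\,u_1(d)(x-t)=0, \tag{1.1}$$

$$E\,u_2(d^2)(x-t)(x-t)'=V, \tag{1.2}$$

where $d^2=(x-t)'V^{-1}(x-t)$ and $x$ has distribution $P$, empirical or otherwise. The basic result of that paper (its Theorem 2, built on its Theorem 1) is that a solution exists under conditions (A)–(E) of Section 2 below. The weights $u_1$ and $u_2$ need not come from a common loss, so in general there is no criterion to minimize.

Maronna first solves (1.2) for fixed $t$ by a monotone iteration, and shows that the solution $V(t)$ is nonsingular and unique. He next proves three bounds on $V(t)$ and its continuity. Finally he uses the bounds to find a ball on which Brouwer's theorem applies to (1.1). The account of Huber (1981, Section 8.6) also eliminates one unknown: for a sample, it composes the solutions of the two separate equations, supposing each to be unique and continuous.

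Other methods are available in special cases. For known location there are the likelihood and convexity arguments of Kent and Tyler (1991), Chitour, Couillet and Pascal (2014) and Dümbgen, Pauly and Schweizer (2015). Kent and Tyler also reduce the joint problem for the Student likelihood to a scatter problem in $R^{m+1}$; see Dudley, Sidenko and Wang (2009) for general $P$. That reduction ties $u_1$ to $u_2$, and so does not cover Maronna's theorem.

Here the unknown is the affine map $y=Ax+b$ which standardizes the data, and $A$ is allowed to be singular. An exploding scatter matrix then corresponds to an ordinary boundary point, at which the equations still make sense and can be examined by linear algebra. The whole argument needs one estimate, which is an application of Fatou's lemma. The function $V(t)$, with its construction, uniqueness, continuity and bounds, plays no part.

Several ingredients are borrowed. The standardized form of the equations, the use of their trace together with (E), and the recourse to Brouwer's theorem are Maronna's. Obtaining a fixed point problem by projection onto a convex set is standard for variational inequalities and complementarity problems (Hartman and Stampacchia, 1966; Eaves, 1971). Taking a positive part and then normalizing recalls Nash (1951). The contribution of this paper is the map (3.2) and the way in which its singular fixed points are excluded.

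Existence is proved in Section 3. Section 4 condenses Maronna's argument for uniqueness at fixed $t$, so that his Theorems 1 and 2 are both recovered in full. Section 5 derives his consistency theorem, and Section 6 weakens (E). Uniqueness of the joint solution and asymptotic normality are not treated.

## 2. Notation and general assumptions

We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $M\ge N$ when $M-N$ is positive semidefinite. Solutions are sought in the set $\Theta$ of pairs $(t,V)$ with $V$ symmetric and positive definite. Put $\psi_i(s)=su_i(s)$ and $K_i=\sup_{s\ge0}\psi_i(s)$. Maronna's conditions on the weights are in force throughout:

(A) Each $u_i$ is a continuous nonincreasing function from $[0,\infty)$ to $[0,\infty)$.

(B) $K_1$ and $K_2$ are finite.

(C) $\psi_2$ is nondecreasing, and increases strictly as long as it is below $K_2$.

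(D) For some $s_0>0$, we have $\psi_2(s_0^2)>m$ and $u_1>0$ on $[0,s_0]$.

The condition on the distribution is

(E) $P(H)<1-m/K_2$ for each hyperplane $H$.

Maronna asks for this inequality with a margin uniform in $H$, which we shall not need.

Let $\mathcal C$ be the closed convex cone of pairs $\theta=(A,b)$, where $A\ge0$ is a symmetric $m\times m$ matrix and $b\in R^m$. Put $|\theta|=|A|+|b|$. With $y=Ax+b$, define

$$g=g(\theta)=E\,u_1(|y|)\,y,\qquad W=W(\theta)=E\,u_2(|y|^2)\,yy',\qquad w=\max(1,|W|).$$

The integrands are bounded continuous functions of $y$, so $g$, $W$ and $w$ are continuous on all of $\mathcal C$. Also $|g|\le K_1$, $W\ge0$, and

$$m|W|\ \ge\ \operatorname{tr}W=E\,\psi_2(|y|^2). \tag{2.1}$$

The formulas $t=-A^{-1}b$, $V=A^{-2}$ define a homeomorphism from the part of $\mathcal C$ where $A$ is nonsingular onto $\Theta$. Under it $y=A(x-t)$ and $|y|=d$. Thus (1.1) becomes $g=0$, and (1.2) becomes $W=I$.

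For symmetric $M$, let $M_+=\tfrac12[M+(M^2)^{1/2}]$. This is $M$ with its negative eigenvalues replaced by zero, and it depends continuously on $M$. Clearly $M_+\ge M$, with equality if $M_+$ is nonsingular.

We use Brouwer's theorem in the following form: a continuous map of a nonempty compact convex subset of a finite-dimensional space into itself has a fixed point.

## 3. Existence of solutions

The first lemma deals with large $\theta$, and the second with singular $A$.

**Lemma 1.** *Under* (E) *there are $r>0$ and $c>1$ such that $|W(\theta)|\ge c$ whenever $|\theta|\ge r$.*

**Proof.** Otherwise there is a sequence $\theta_n=(A_n,b_n)$ with $|\theta_n|\to\infty$ and $\limsup|W(\theta_n)|\le1$. We may suppose that $\theta_n/|\theta_n|\to(A,b)\neq0$. The set $\{x:Ax+b=0\}$, possibly empty, lies in a hyperplane $H$. For $x\notin H$ we have $|A_nx+b_n|\to\infty$, and so $\psi_2(|A_nx+b_n|^2)\to K_2$. Now (2.1) and Fatou's lemma give $m\ge K_2(1-P(H))$, contrary to (E). ∎

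**Lemma 2.** *For every $\theta\in\mathcal C$,*

$$Eu_1(|y|)+w-1>0. \tag{3.1}$$

*If in addition $g+(w-1)b=0$, then $Az=0$ implies $Wz=0$.*

**Proof.** Both $Eu_1(|y|)$ and $w-1$ are nonnegative. If the former vanishes, then $|y|>s_0$ a.s., so $m|W|\ge\psi_2(s_0^2)>m$ by (2.1), and $w>1$. This proves (3.1).

If $Az=0$, then $z'y$ is the constant $z'b$, and

$$0=z'[g+(w-1)b]=[Eu_1(|y|)+w-1]\,z'b .$$

Hence $z'y=0$ for all $x$, and $Wz=0$. ∎

**Theorem 1** (Maronna). *Assume* (A)–(E).

(i) *The system* (1.1)–(1.2) *has a solution in $\Theta$. For every solution, $t$ lies in the convex hull of the support of $P$.*

(ii) *For each fixed $t$, equation* (1.2) *has a positive definite solution $V$.*

**Proof.** (i) Define a continuous map of $\mathcal C$ into itself by

$$T(A,b)=\frac1w\Big((A+I-W)_+\,,\ b-g\Big). \tag{3.2}$$

Since $W\ge0$, we have $|(A+I-W)_+|\le|A|+1$. Therefore $|T(\theta)|\le(|\theta|+\kappa)/w$, where $\kappa=1+K_1$. By Lemma 1, $T$ maps $\{\theta\in\mathcal C:|\theta|\le R\}$ into itself as soon as $R\ge r+\kappa$ and $R\ge(R+\kappa)/c$. Brouwer's theorem provides a point at which

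$$wA=(A+I-W)_+,\qquad g+(w-1)b=0. \tag{3.3}$$

If $Az=0$, then $Wz=0$ by Lemma 2, and so

$$0=w\,z'Az\ \ge\ z'(A+I-W)z=|z|^2 .$$

Thus $A$ is nonsingular, and the subscript $+$ in (3.3) may be dropped. This leaves

$$0\le W=I-(w-1)A\le I .$$

Consequently $|W|\le1$, that is, $w=1$. Then $W=I$ and $g=0$, and we have a solution.

It remains to locate $t$. At any solution $w=1$, so the measure $Q(dx)=u_1(d)P(dx)$ is nonzero by (3.1). Its support $S$ is contained in that of $P$. Two disjoint nonempty convex sets in $R^m$ can be separated by a hyperplane which does not contain both (Rockafellar, 1970, Theorem 11.3). So if $t$ were outside the convex hull of $S$, some function $z'(x-t)$ would be nonnegative on $S$ and positive at a point of $S$. Its $Q$-integral would be positive, contrary to (1.1).

(ii) Translate so that $t=0$. Repeat the fixed point argument with $b$ held at $0$, using only the first component of $T$. Lemma 2 is now unnecessary, because $Az=0$ gives $z'y=0$, and hence $Wz=0$, at once. ∎

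This proof uses (E) only through Lemma 1. It uses neither the monotonicity of $u_1$ and $u_2$ nor the strictness in (C).

## 4. Uniqueness for fixed location

The argument of this section is Maronna's in shortened form. Nothing else in the paper depends on it.

**Theorem 2** (Maronna). *Assume* (A)–(E). *For each fixed $t$, the positive definite solution of* (1.2) *is unique.*

**Proof.** Take $t=0$ and suppose that there are two solutions. After interchanging them if necessary and changing coordinates linearly, we may take them to be $I$ and $V$, where the largest eigenvalue of $V$ is $\lambda>1$. Let $z$ be a corresponding unit eigenvector and $H=\{x:z'x=0\}$. As $x'V^{-1}x\ge|x|^2/\lambda$ and $u_2$ is nonincreasing,

$$Eu_2(|x|^2)(z'x)^2=1=\lambda^{-1}Eu_2(x'V^{-1}x)(z'x)^2\le\lambda^{-1}Eu_2(|x|^2/\lambda)(z'x)^2 .$$

In other words,

$$\int_{H^c}\big[\psi_2(|x|^2)-\psi_2(|x|^2/\lambda)\big]\frac{(z'x)^2}{|x|^2}\,P(dx)\le0 .$$

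By (C), the integrand is nonnegative and vanishes only where $\psi_2(|x|^2)=K_2$. This equality therefore holds a.s. on $H^c$. The trace of the equation for the solution $I$ now gives $m=E\psi_2(|x|^2)\ge K_2(1-P(H))$, contrary to (E). ∎

## 5. Consistency

The main labor in Maronna's Theorem 5 is to keep the estimators in a compact subset of $\Theta$. In $\mathcal C$ this follows from the two lemmas of Section 3.

**Theorem 3.** *Assume* (A)–(D), *let $P$ satisfy* (E), *and let $P_n\to P$ weakly. For all large $n$, the system* (1.1)–(1.2) *for $P_n$ has a solution. Any sequence $(t_n,V_n)$ of such solutions is relatively compact in $\Theta$, and its limit points solve the system for $P$. In particular, if the solution for $P$ is unique, then $(t_n,V_n)$ converges to it.*

**Proof.** By Skorokhod's representation theorem (Billingsley, 1999, Theorem 6.7), there are random vectors $x_n$ and $x$ on one probability space, with laws $P_n$ and $P$, such that $x_n\to x$ a.s. Let $g_n$ and $W_n$ be the functions $g$ and $W$ for $P_n$. There are $N$, $r$ and $c>1$ such that

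$$|W_n(\theta)|\ge c\qquad\text{for } n\ge N,\ |\theta|\ge r. \tag{5.1}$$

If not, along some subsequence we would have $|\theta_n|\to\infty$, $\limsup|W_n(\theta_n)|\le1$ and $\theta_n/|\theta_n|\to(A,b)\neq0$. Then $|A_nx_n+b_n|\to\infty$ a.s. on the event $Ax+b\ne0$, and Fatou's lemma contradicts (E) exactly as in Lemma 1.

By (5.1), the proof of Theorem 1 applies to $P_n$ for $n\ge N$, and every solution $\theta_n$ has $|\theta_n|<r$. Let $\theta=(A,b)\in\mathcal C$ be a limit point. Bounded convergence carries $g_n(\theta_n)=0$ and $W_n(\theta_n)=I$ over to $g(\theta)=0$ and $W(\theta)=I$. By Lemma 2, $Az=0$ implies $z=Wz=0$. So $A$ is nonsingular, and $\theta$ corresponds to a solution in $\Theta$. ∎

The empirical distributions of an i.i.d. sequence with law $P$ converge weakly to $P$ with probability one (Varadarajan, 1958). Hence, if $P$ satisfies (E) and its solution is unique, the estimators are strongly consistent. This is Maronna's Theorem 5.

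## 6. A weaker condition, and finite samples

Maronna points out that (E) is restrictive for small samples in high dimension. It can be replaced by the condition which Kent and Tyler (1991) used for the Student likelihood:

(E\*) $P(L)<1-k/K_2$ for each affine subspace $L$ of codimension $k$, $1\le k\le m$.

Evidently (E) implies (E\*). I do not know of an earlier proof of the next result for unrelated weights and arbitrary $P$. Existence is also studied by Schönholzer (1979) and Tyler (1988), which I have not been able to consult, and no priority over them is claimed.

**Theorem 4.** *Under* (A)–(D), *Theorems* 1 *and* 3 *remain true with* (E\*) *in place of* (E).

**Proof.** Only Lemma 1 and (5.1) have to be proved again. If either failed, there would be random vectors $x_n\to x$ a.s., with $x$ of law $P$, and points $\theta_n\in\mathcal C$ with $|\theta_n|\to\infty$, such that

$$\limsup|M_n|\le1,\qquad\text{where } M_n=Eu_2(|y_n|^2)y_ny_n',\quad y_n=A_nx_n+b_n .$$

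(For Lemma 1, $x_n=x$.) In an orthonormal eigenbasis $e_{n1},\dots,e_{nm}$ of $A_n$, the coordinates of $y_n$ have the form

$$y_{nj}=\alpha_{nj}\,e_{nj}'x_n+\beta_{nj}.$$

Put $\rho_{nj}=|\alpha_{nj}|+|\beta_{nj}|$, so that $\sum_j\rho_{nj}\ge|\theta_n|$. Pass to a subsequence along which:

- $e_{nj}\to e_j$ for all $j$;
- $\rho_{nj}\to\infty$ for $j$ in a nonempty set $J$, and $\rho_{nj}$ is bounded for $j\notin J$;
- $(\alpha_{nj},\beta_{nj})/\rho_{nj}\to(\alpha_j,\beta_j)\ne(0,0)$ for $j\in J$.

Let $k$ be the number of elements of $J$. The set

$$L=\{x:\ \alpha_je_j'x+\beta_j=0\ \text{ for all } j\in J\}$$

is either empty or an affine subspace of codimension $k$. In both cases $K_2(1-P(L))>k$, by $K_2>m$ or by (E\*).

Almost surely on the event $x\notin L$, the sum $q_n=\sum_{j\in J}y_{nj}^2$ tends to infinity while $|y_n|^2-q_n$ stays bounded. There $u_2(|y_n|^2)q_n\to K_2$. Since

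$$k|M_n|\ \ge\ \sum_{j\in J}e_{nj}'M_ne_{nj}=Eu_2(|y_n|^2)q_n,$$

Fatou's lemma gives $k\ge K_2(1-P(L))$, a contradiction. ∎

**Corollary.** *Assume* (A)–(D). *For a sample of $n\ge m+1$ points, no $m+1$ of which lie on a hyperplane, the estimators exist if $K_2>mn/(n-1)$.*

**Proof.** An affine subspace of codimension $k$ contains at most $m-k+1$ of the points. The quantity $1-k/K_2-(m-k+1)/n$ is affine in $k$, nonnegative at $k=0$ and positive at $k=m$. It is therefore positive for $1\le k\le m$, and (E\*) holds. ∎

For the same sample, (E) requires $K_2>mn/(n-m)$.

No weaker condition than (E\*) gives existence for all weights satisfying (A)–(D), because (E\*) is known to be necessary for the Student weights $u_1(s)=u_2(s^2)=(m+p)/(p+s^2)$ with $p>1$, where $K_2=m+p$. The device of Kent and Tyler shows this briefly. At a solution, the identity $pu_2+\psi_2=m+p$ and (2.1) give $Eu_2(|y|^2)=1$. Hence $v=(y',1)'$ satisfies $Eu_2(|y|^2)vv'=I_{m+1}$, while $u_2(|y|^2)|v|^2<K_2$ everywhere. If $L$ has codimension $k$, there is an orthogonal projection $\Pi$ of rank $k$ with $\Pi v=0$ whenever $x\in L$. Then $k=Eu_2(|y|^2)|\Pi v|^2<K_2(1-P(L))$, which is (E\*).

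## REFERENCES

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley, New York.

Chitour, Y., Couillet, R. and Pascal, F. (2014). On the convergence of Maronna's M-estimators of scatter. arXiv:1403.5977.

Dudley, R. M., Sidenko, S. and Wang, Z. (2009). Differentiability of t-functionals of location and scatter. *Ann. Statist.* **37** 939–960.

Dümbgen, L., Pauly, M. and Schweizer, T. (2015). M-functionals of multivariate scatter. *Statist. Surveys* **9** 32–105.

Eaves, B. C. (1971). On the basic theorem of complementarity. *Math. Programming* **1** 68–75.

Hartman, P. and Stampacchia, G. (1966). On some non-linear elliptic differential-functional equations. *Acta Math.* **115** 271–310.

Huber, P. J. (1981). *Robust Statistics.* Wiley, New York.

Kent, J. T. and Tyler, D. E. (1991). Redescending M-estimates of multivariate location and scatter. *Ann. Statist.* **19** 2102–2119.

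Maronna, R. A. (1976). Robust M-estimators of multivariate location and scatter. *Ann. Statist.* **4** 51–67.

Nash, J. (1951). Non-cooperative games. *Ann. of Math.* **54** 286–295.

Rockafellar, R. T. (1970). *Convex Analysis.* Princeton Univ. Press.

Schönholzer, H. (1979). Robuste Kovarianz. Doctoral dissertation, ETH Zürich.

Tyler, D. E. (1988). Some results on the existence, uniqueness, and computation of the M-estimates of multivariate location and scatter. *SIAM J. Sci. Statist. Comput.* **9** 354–362.

Varadarajan, V. S. (1958). On the convergence of sample probability distributions. *Sankhyā* **19** 23–26.
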